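\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{takeaway}{Takeaway}

\newcommand{\method}{\textsc{Trace}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ent}{\mathcal{H}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Half the Entropy by AM--GM: A Simpler Proof of the\\
Joint-Erasure Theorem for LLM-Agent Watermarks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \method{} watermark of Gao et al.\ marks an agent's log twice, once in the
actions chosen and once in the number of records kept. Its main theorem bounds
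the cost of erasing both marks. The analytic content of that theorem is that a
decision of entropy $\ent$ has expected detection score at least $1+\ent/2$.
The original proof computes this expectation with the digamma function and then
estimates the trigamma function. We show that the expectation need not be
computed. The weighted AM--GM inequality gives $1-u^p\le(1-u)p^u$, so the score
is, pointwise, at least a null score plus a uniformly distributed fraction of
the surprisal of the chosen action. The constant $1/2$ is the mean of that
fraction. This yields a short, self-contained proof of the entropy bound, its
equality case, and the full joint-erasure theorem, with no special functions,
series, or monotonicity argument. Separately, we determine the optimal
constant: it is $1/(2\ln 2)$, attained by a fair binary decision.
\end{abstract}

\section{Introduction}\label{sec:intro}

A reseller that forwards an LLM agent to customers can edit the log from which
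the agent would later be identified. \citet{gao2026trace} meet this threat with
\method{}, a watermark with two channels. The \emph{selection} channel chooses
each action by a keyed race, and the \emph{tally} channel sets the number of
records that follow each decision. Their analysis culminates in a joint-erasure
theorem (their Theorem~5.4). To weaken the tally, an attacker must change the
structure of the log. To silence the selection channel, an attacker who picks
targets obliviously must corrupt a constant fraction of the decisions.

Most of that theorem is counting. The part that needs analysis is the entropy
bound (their Theorem~5.2): the score $\varphi$ of a decision drawn from a
distribution $P$ satisfies
\begin{equation}\label{eq:goal}
\E[\varphi]\;\ge\;1+\tfrac12\,\ent(P).
\end{equation}
After finding the law of the race, the original proof takes five more steps. It
derives the conditional distribution of the score, evaluates its moment
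generating function as a Beta integral, and differentiates to get a digamma
formula for the mean. It then bounds the trigamma function by the trapezoid rule
and uses this to show that an auxiliary function is increasing.

\paragraph{Our approach.}
We estimate the score before averaging it. The standard description of the race
gives $\varphi=-\ln(1-U^p)$, where $p$ is the probability of the winning action
and $U$ is uniform on $(0,1)$ and independent of the winner. Two applications of
AM--GM give $1-u^p\le(1-u)p^u$. Taking logarithms,
\begin{equation}\label{eq:pointwise}
\varphi\;\ge\;\ln\frac1{1-U}\;+\;U\cdot\ln\frac1p .
\end{equation}
The three random quantities on the right have means $1$, $\tfrac12$ and
$\ent(P)$, and the last two are independent. This is \eqref{eq:goal}.

\paragraph{Contributions.}
\begin{itemize}
\item We replace the five steps above by one elementary inequality
(Lemma~\ref{lem:amgm}), which also settles the equality case
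(Theorem~\ref{thm:entropy}).
\item We prove the joint-erasure theorem from the definitions, with its original
constants and attack class (Theorem~\ref{thm:erasure}). The whole proof is
Appendices~\ref{app:race}--\ref{app:erasure}, and it quotes no result on
watermarks.
\item By a separate argument, on which the main proof does not depend, we show
that the best constant in \eqref{eq:goal} is $1/(2\ln2)\approx0.721$
(Theorem~\ref{thm:sharp}). The largest earlier constant known to us is
$\pi^2/6-1\approx0.645$.
\end{itemize}

\section{Related Work}\label{sec:related}

\paragraph{Entropy bounds for the Gumbel watermark.}
The sampler and score of the selection channel are those of the text watermark
of \citet{aaronson2023}, who stated \eqref{eq:goal} with the constant
$\pi^2/6-1$ but gave no proof. \citet{fernandez2023} write the conditional mean
as a generalized harmonic number and estimate its series; see also
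\citet{sander2026}. Their bound involves $-p\ln p$ for the selected token in
place of the Shannon entropy, and does not give \eqref{eq:goal}.
\citet[Appendix~A.6.1]{li2024robust} point out this difference and prove the
Shannon form with constant $\pi^2/6-1$, along with an upper bound. Inequality
\eqref{eq:goal} therefore predates \method{}, and what we claim for it is a new
proof. The earlier arguments we know evaluate the mean first and estimate the
resulting function afterwards. The pointwise method skips the evaluation, and it
also recovers the constant $\pi^2/6-1$ in a few lines
(Remark~\ref{rem:aaronson}).

\paragraph{Races and couplings.}
That the winner of the race is independent of the winning value is a classical
property of the Gumbel-max trick \citep[see][]{maddison2014}. Both
\citet{fernandez2023} and \citet{gao2026trace} use it to represent the score as
we do. For the different score $-\ln(-\ln r)$, watermarking shifts the law by
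exactly the surprisal \citep[see][]{fu2024}, and \eqref{eq:pointwise} is a
one-sided analogue of that fact. \citet{lattimore2026} places a null-distributed
score beneath a watermarked one in order to prove concentration for a power-law
detector, and bounds the mean gap by a separate integral estimate.

\paragraph{Other borrowed ideas.}
The estimate $x^y\ge x/(x+y-xy)$ for $x,y\in(0,1)$ is folklore, familiar from
the competition problem $x^y+y^x>1$. Lemma~\ref{lem:amgm} adds the same two
estimates with different weights. We have not seen it applied to watermark
scores. The invariance of the tally and the final count over uncorrupted groups
follow \citet{gao2026trace}. These steps were already short, and we include them
to make the proof complete.

\section{Problem Formulation and Threat Model}\label{sec:prelim}

This section and the next recall the parts of the model of
\citet{gao2026trace} that the theorems refer to.

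\subsection{Agent Trajectories}

\begin{definition}[Trajectory, skeleton, groups]\label{def:traj}
A \emph{trajectory} $\tau$ is a finite list of records. Each record has a
content string and a tag, \textsc{dec} for a decision or \textsc{obs} for an
observation. The list of tags is the \emph{skeleton}. \emph{Group} $i$ consists
of the $i$th \textsc{dec} record and the run of $k_i\ge0$ \textsc{obs} records
directly after it.
\end{definition}

At decision $i$ the environment offers a finite set $B_i$ of actions, the agent
supplies a distribution $P_i$ on $B_i$, and an action $b_i$ is selected. Entropy
is in nats: $\ent(P_i)=\sum_bP_i[b]\ln(1/P_i[b])$, summed over the support. A
group is \emph{effective} if $|B_i|\ge2$ and its action is not terminal. Each
trajectory also has a task identifier.

\subsection{Attack Classes}\label{sec:attacks}

An attack is a possibly randomized edit $\tau\mapsto\tau'$ made without the
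keys. In this model the verifier obtains the task identifier, the candidate sets
and the effectiveness of each group from the environment and the provider's
execution record, which the attacker cannot edit.

\begin{definition}[Rewriting attack]\label{def:rewrite}
An attack is a \emph{rewriting}, or \emph{skeleton-preserving}, attack if
$\tau'$ and $\tau$ have the same skeleton. Contents may change in any way.
\end{definition}

General attacks may also change the skeleton, for example by deleting
\textsc{obs} records.

\section{The \method{} Scheme}\label{sec:scheme}

\subsection{The Selection Channel}

The \emph{context} of group $i$ is the sequence of action identities recorded in
group $i-1$, or a fixed string if $i=1$. A keyed pseudorandom function of the
context and a candidate $b\in B_i$ returns a value $r_{i,b}\in(0,1)$. The
embedder selects the winner of a race,
\begin{equation}\label{eq:race}
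b_i:=\argmax_{b:\,P_i[b]>0}\ r_{i,b}^{\,1/P_i[b]} .
\end{equation}
The context and the selected identity form the group's \emph{evaluation point}.
The detector reads this point from the log and recomputes the value there. Over
the $n$ effective groups, counting coincident points once, it forms
\begin{equation}\label{eq:z1}
\varphi_i:=-\ln(1-r_{i,b_i})\ge0,\qquad
X_1:=\sum_i\varphi_i,\qquad z_1:=\frac{X_1-n}{\sqrt n}.
\end{equation}

\begin{assumption}[Ideal pseudorandomness]\label{ass:prf}
Given $P_i$, the values $(r_{i,b})_{b\in B_i}$ are independent and uniform on
$(0,1)$.
\end{assumption}

This is the form in which \citet{gao2026trace} apply their Assumption~3.5 to
each group, in their Lemma~D.1 and hence in their Theorems~5.2 and~5.4. It is in
force throughout. We need no independence between different groups.

\subsection{The Tally Channel}

A second key assigns group $i$ a target $G_i\in\{\{1\},\{2\}\}$ that depends
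only on that key, the task identifier and the position $i$. Each group starts
with one primary observation. If $G_i=\{2\}$, the embedder appends a redundant
\textsc{obs} record, provided that augmentation is \emph{admissible}, meaning
that the log format allows it. Over the $n$ effective groups the detector forms
\begin{equation}\label{eq:z2}
X_2:=\sum_i\mathbf 1[k_i\in G_i],\qquad z_2:=\frac{X_2-n/2}{\sqrt{n/4}}.
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

Theorems~\ref{thm:df}--\ref{thm:erasure} are the four theorems of
\citet{gao2026trace}, under the same numbers. Theorem~\ref{thm:sharp} is an
addition. Appendix~\ref{app:proofs} contains the two supporting lemmas and all
proofs.

\subsection{Utility Preservation}

\begin{theorem}[Distortion-freeness]\label{thm:df}
Given $P_i$, the action $b_i$ selected by \eqref{eq:race} has law $P_i$.
\end{theorem}

\subsection{The Entropy Bound}

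\begin{theorem}[Entropy lower bound]\label{thm:entropy}
A decision with distribution $P_i$ has
$\E[\varphi_i]\ge1+\tfrac12\ent(P_i)$. Equality holds exactly when $P_i$ is a
point mass.
\end{theorem}

\begin{takeaway}
By \eqref{eq:pointwise}, each decision earns a null score plus at least a
uniformly random share of its surprisal. The average share is one half.
\end{takeaway}

\subsection{Robustness under the Threat Model}

\begin{theorem}[Rewrite invariance]\label{thm:rewrite}
A rewriting attack changes neither $X_2$ nor $z_2$, on any trajectory.
\end{theorem}

Call a group \emph{corrupted} if the attack changes its evaluation point,
through either its context or its selected identity. The attack is
\emph{oblivious} if the set of corrupted groups is chosen independently of the
realized selection-channel values. What the attacker writes into a corrupted
group is unrestricted.

\begin{theorem}[Cost of joint erasure]\label{thm:erasure}
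Suppose that a watermarked trajectory $\tau$ has $m$ effective groups, each with
one primary observation, admissible augmentation, and $\ent(P_i)\ge h>0$. Let an
attack produce $\tau'$.
\begin{itemize}
\item[(a)] If the attack preserves the skeleton, then
$z_2(\tau')=z_2(\tau)=\sqrt m$. So an attack with $\E[z_2(\tau')]<\sqrt m$ must
edit the skeleton, which then disagrees with the execution record.
\item[(b)] Suppose that the attack is oblivious, corrupts at most $a$ groups,
and preserves the decisions, with all $m$ groups scored. Then
\[
\E[z_1(\tau')]\;\ge\;\frac{(m-a)(1+h/2)-m}{\sqrt m}.
\]
In particular, if $\E[z_1(\tau')]\le\theta$ for some $\theta\ge0$, then
\[
a\;\ge\;\frac{h}{2+h}\,m-\theta\sqrt m .
\]
\end{itemize}
\end{theorem}

\begin{takeaway}
Part (a) follows from the definitions. Part (b) uses only that an uncorrupted
group keeps its score and that no score is negative.
\end{takeaway}

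\subsection{The Optimal Constant}

\begin{theorem}[Sharp entropy bound]\label{thm:sharp}
A decision with distribution $P_i$ has
\[
\E[\varphi_i]\;\ge\;1+\frac{\ent(P_i)}{2\ln2}.
\]
Equality holds exactly when $P_i$ is a point mass or is uniform on two actions.
Consequently Theorem~\ref{thm:erasure}(b) holds with $h/\ln2$ in place of $h$ in
both conclusions.
\end{theorem}

\begin{takeaway}
The bound of half the entropy remains true when entropy is measured in bits, and
in that unit the factor one half is best possible.
\end{takeaway}

\section{Conclusion}\label{sec:conclusion}

The joint-erasure theorem follows from the law of the race, one consequence of
AM--GM, and linearity of expectation. The short proof does not give the exact
conditional mean and variance of the score, which \citet{gao2026trace} use for
their pooling rate but which joint erasure does not require. The limitations of
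their model also carry over. Assumption~\ref{ass:prf} treats the values at each
decision as fresh. This can fail when a context repeats and an earlier winner
influences $P_i$; see \citet{cai2025} on such collisions in text. Part (b) says
nothing about attackers who choose their targets from the realized scores.

\appendix

\section{Supporting Lemmas and Proofs}\label{app:proofs}

When a single decision is under discussion, we fix $P_i$, write $p_b:=P_i[b]$
and $r_b:=r_{i,b}$, and let $b$ range over the support of $P_i$.

\subsection{The Race and Proof of Theorem~\ref{thm:df}}\label{app:race}

\begin{lemma}[Law of the race; classical]\label{lem:race}
The winning value $U:=\max_b r_b^{1/p_b}$ is uniform on $(0,1)$, the winner
$b_i$ has law $P_i$, and the two are independent.
\end{lemma}

\begin{proof}
The variables $r_b^{1/p_b}$ are independent, with distribution functions
$v^{p_b}$ on $(0,1)$, so ties have probability zero. The rivals of $b$ all lie
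below $v$ with probability $\prod_{b'\ne b}v^{p_{b'}}=v^{1-p_b}$. Hence, for
$0\le u\le1$,
\[
\Pr[\,b_i=b,\ U\le u\,]=\int_0^u p_b\,v^{p_b-1}\cdot v^{1-p_b}\,dv=p_b\,u .
\qedhere
\]
\end{proof}

The lemma contains Theorem~\ref{thm:df}.

\subsection{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}

\begin{lemma}\label{lem:amgm}
If $0<u<1$ and $0<p\le1$, then $1-u^p\le(1-u)\,p^u$, with equality exactly when
$p=1$.
\end{lemma}

\begin{proof}
Put $s:=p+(1-p)u=u+(1-u)p$. Weighted AM--GM, applied to each of these two
averages, gives $u^{1-p}\le s$ and $p^{1-u}\le s$. Therefore
\[
u^p+(1-u)\,p^u\;\ge\;\frac us+\frac{(1-u)\,p}{s}\;=\;1 .
\]
If $p<1$, the second AM--GM inequality is strict. If $p=1$, both sides of the
claim equal $1-u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Let $p:=p_{b_i}$. By the definition of $U$ we have $r_{b_i}=U^p$, so
Lemma~\ref{lem:amgm} gives
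\[
\varphi_i=-\ln(1-U^p)\;\ge\;-\ln(1-U)+U\ln(1/p).
\]
By Lemma~\ref{lem:race}, the right side has expectation
\[
\E[-\ln(1-U)]+\E[U]\;\E[\ln(1/p)]\;=\;1+\tfrac12\,\ent(P_i).
\]
If $P_i$ is a point mass, then $p=1$ and the pointwise bound is an equality.
Otherwise $p<1$ on every outcome, so the bound is strict pointwise and hence in
expectation.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:rewrite} and~\ref{thm:erasure}}
\label{app:erasure}

\begin{proof}[Proof of Theorem~\ref{thm:rewrite}]
The skeleton determines the positions $i$ and the counts $k_i$. The targets
$G_i$ and the set of effective groups depend only on positions and on data that
the attacker cannot edit (Section~\ref{sec:attacks}). So the sum in
\eqref{eq:z2} keeps its index set and all its terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erasure}]
\textbf{(a)} The embedder meets all $m$ targets, so $X_2(\tau)=m$ and
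$z_2(\tau)=\sqrt m$. Theorem~\ref{thm:rewrite} gives the first claim, and the
second is its contrapositive.

\textbf{(b)} Number the effective groups $1,\dots,m$, let $\varphi_i$ be their
scores before the attack, and let $C$ be the set of those that are corrupted.
Obliviousness and Theorem~\ref{thm:entropy}, applied given $P_i$, yield
\[
\E[\varphi_i\mid C]=\E[\varphi_i]\ge1+h/2 .
\]
(If the independence in obliviousness is read as conditional on $P_i$, apply
Theorem~\ref{thm:entropy} given $(C,P_i)$ to get the same lower bound.) Groups
outside $C$ keep their scores, and groups in $C$ receive nonnegative scores.
Since $|C|\le a$,
\[
\E[X_1(\tau')]\;\ge\;\E\Bigl[\,\sum_{i\notin C}\varphi_i\Bigr]
\;\ge\;(m-a)(1+h/2).
\]
With $n=m$ in \eqref{eq:z1}, this is the first claim. If
$\E[z_1(\tau')]\le\theta$, then $(m-a)(1+h/2)\le m+\theta\sqrt m$, and so
\[
a\;\ge\;\frac{hm-2\theta\sqrt m}{2+h}\;\ge\;\frac h{2+h}\,m-\theta\sqrt m .
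\qedhere
\]
\end{proof}

This completes the proof of the main theorem. The rest of the appendix concerns
larger constants only.

\subsection{Larger Constants and Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

\begin{remark}[The constant $\pi^2/6-1$, pointwise]\label{rem:aaronson}
Let $T:=-\ln U$, a standard exponential variable independent of $p=p_{b_i}$. The
function $y/(e^y-1)$ decreases on $(0,\infty)$, so
\[
\varphi_i+\ln(1-U)=\int_{pT}^{T}\frac{y}{e^y-1}\,\frac{dy}{y}
\;\ge\;\frac{T}{e^T-1}\,\ln\frac1p .
\]
The coefficient has mean
$\sum_{j\ge2}\int_0^\infty te^{-jt}\,dt=\pi^2/6-1$. Taking expectations gives
the lower bound of \citet{aaronson2023} and \citet{li2024robust}.
\end{remark}

For the optimal constant we average over the winner before estimating. We start
from the known series for the mean \citep{fernandez2023}, rederived below, and
compare it with an integral of the same function.

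\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Step 1: a sum and an integral.}
Fix $p\in(0,1]$. Expanding the logarithm gives
$\E[-\ln(1-U^p)]=\sum_{j\ge1}1/(j(1+pj))$. Subtracting
$1=\sum_{j\ge1}1/(j(j+1))$ gives the first identity below, and partial fractions
give the second:
\[
\E[-\ln(1-U^p)]-1=\sum_{j\ge1}\frac{1-p}{(1+j)(1+pj)},\qquad
\ln\frac1p=\int_0^\infty\frac{(1-p)\,dt}{(1+t)(1+pt)} .
\]
Put $\delta:=\E[\varphi_i]-1$ and define the bounded function
\[
f(t):=\sum_b p_b(1-p_b)\,\frac{t+2}{1+p_bt},\qquad t\ge0 .
\]
Averaging over the winner by Lemma~\ref{lem:race},
\begin{equation}\label{eq:sumint}
\delta=\sum_{j\ge1}\frac{f(j)}{(j+1)(j+2)},\qquad
\ent(P_i)=\int_0^\infty\frac{f(t)\,dt}{(t+1)(t+2)} .
\end{equation}

\emph{Step 2: $f$ is nondecreasing.}
For $t>0$,
\[
f'(t)=\sum_b\frac{p_b(1-p_b)(1-2p_b)}{(1+p_bt)^2}
\;\ge\;\frac{\sum_bp_b(1-p_b)(1-2p_b)}{(1+t/2)^2}\;\ge\;0 .
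\]
The first inequality holds term by term, because $1-2p_b$ has the same sign as
$(1+p_bt)^{-2}-(1+t/2)^{-2}$. For the second, the numerator equals
$1-3\sum_bp_b^2+2\sum_bp_b^3$. By inclusion--exclusion, this is the probability
that three independent draws from $P_i$ are distinct. If some
$p_b\notin\{\tfrac12,1\}$, the first inequality is strict and $f'>0$ on
$(0,\infty)$. Otherwise $f'\equiv0$.

\emph{Step 3: comparing tails.}
Substitute $f(x)=f(0)+\int_0^xf'(t)\,dt$ in \eqref{eq:sumint}. Since $f'\ge0$,
we may exchange the order of summation and integration, which gives
\[
\delta=\frac{f(0)}2+\int_0^\infty\frac{f'(t)}{\lfloor t\rfloor+2}\,dt,\qquad
\ent(P_i)=f(0)\ln2+\int_0^\infty f'(t)\ln\frac{t+2}{t+1}\,dt .
\]
By strict convexity, $-\ln(1-x)<2x\ln2$ for $0<x<\tfrac12$. Taking $x=1/(t+2)$
gives
\[
\ln\frac{t+2}{t+1}\;<\;\frac{2\ln2}{t+2}\;\le\;\frac{2\ln2}{\lfloor t\rfloor+2}
\qquad(t>0).
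\]
Hence $\ent(P_i)\le(2\ln2)\,\delta$, with equality exactly when $f'\equiv0$. By
Step~2, this happens exactly when $P_i$ is a point mass or is uniform on two
actions. Using this bound in place of Theorem~\ref{thm:entropy} in
Appendix~\ref{app:erasure} replaces $h$ by $h/\ln2$.
\end{proof}

\end{document}
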